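# A short convergence proof for semismooth Newton methods near regular solutions of nearly-separable quadratic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** An elementary proof is given of the local convergence theorem of Curtis and Raghunathan for nearly-separable quadratic optimization problems (QPs). The assumptions are theirs: linear independence of the active constraints, and strict complementarity and strong second-order sufficiency in the subproblems. The Hessian may be indefinite, in which case local subproblem solutions are used, and the coupling constraints need not be strictly complementary. The Minimum and Fischer operators are treated together by writing each, up to sign, as a minimum of affine functions with weights in a single disc. BD-regularity follows from the signs of the weights, and a local Q-quadratic rate follows from the tangency of the disc to the coordinate axes. No result on parametric sensitivity, regularity of complementarity problems, or semismooth functions is used.

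**Keywords** Quadratic optimization problems · Dual decomposition · Complementarity problems · Semismooth Newton methods · Policy iteration

**Mathematics Subject Classification** 49M15 · 49M27 · 90C20 · 90C33

## 1 Introduction

Our subject is the local behavior of a Newton method for the problem

$$\min_x\ \tfrac12x^TQx+q^Tx\quad\text{s.t.}\quad Ax\le b,\quad Bx\le c. \tag{1.1}$$

Here $x=(x_1,\dots,x_N)$, the matrices $Q=Q^T$ and $B$ are block diagonal with respect to this partition, and the $m$ constraints $Ax\le b$ couple the blocks.

### 1.1 Dual decomposition and Newton's method

Assigning multipliers $\lambda\in\mathbb R^m$ to the coupling constraints leads to

$$\min_x\ \tfrac12x^TQx+(q+A^T\lambda)^Tx\quad\text{s.t.}\quad Bx\le c, \tag{1.2}$$

which splits into $N$ independent subproblems. Let $x(\lambda)$ denote a solution (a local one in the nonconvex case) and put $F(\lambda):=b-Ax(\lambda)$. Curtis and Raghunathan [4] solve the complementarity problem $0\le\lambda\perp F(\lambda)\ge0$ by seeking a zero of the Minimum or the Fischer operator, whose components are

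$$\Phi^{\min}_j(\lambda):=\min\{\lambda_j,F_j(\lambda)\},\qquad \Phi^{\rm FB}_j(\lambda):=\sqrt{\lambda_j^2+F_j(\lambda)^2}-\lambda_j-F_j(\lambda).$$

For either operator $\Phi$, the iteration is

$$\lambda^{k+1}=\lambda^k-(H^k)^{-1}\Phi(\lambda^k),\qquad H^k\in\partial_B\Phi(\lambda^k). \tag{1.3}$$

Their main result [4, Thm. 2.2] concerns a Karush–Kuhn–Tucker (KKT) point at which the active constraints are linearly independent and the subproblems satisfy strict complementarity and strong second-order sufficiency. It states that the coupling multiplier is a BD-regular zero of both operators, and that (1.3) converges to it locally at a Q-superlinear rate.

The literature suggests two routes to a result of this kind.

- *Through nonlinear complementarity theory.* This is the route of [4]. Fiacco's sensitivity theorem [7] shows that $F$ is differentiable. An analysis of three block matrices gives b-regularity, and a Schur complement calculation gives R-regularity. Two propositions from [5], one for each operator, convert these properties into BD-regularity. Semismoothness and Qi's theorem [11] then give the rate.
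- *Through linear complementarity theory.* The solution of a parametric QP is affine while its active set is fixed; see, e.g., [1] for the strictly convex case. One can therefore turn to results on linear complementarity problems. The closest are those of Fischer and Kanzow [9], on one-step local termination, and of Fischer [8], on Q-quadratic convergence of a Newton-type method when the matrix is positive semidefinite and is definite on a suitable subspace. This route shortens the linear algebra, but it still rests on a separate convergence theory for each operator.

### 1.2 Our approach

We prove the theorem under the assumptions of [4] by one direct argument for both operators. As in the second route, we first show that $F$ is locally affine. Up to sign, each component of either operator is then a minimum of the affine functions $p\lambda_j+rF_j(\lambda)$, where $(p,r)$ ranges over a subset of the disc of radius one centered at $(1,1)$. The disc lies in the nonnegative quadrant and misses the origin, which leads to nonsingularity of the Newton matrices. It is tangent to both axes, which makes the Newton error quadratic. The argument needs no Schur complement, intermediate regularity notion, or nonsmooth chain rule, and it never differentiates the square root.

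Several ingredients are borrowed. Newton's method for a minimum of affine maps is policy iteration, a viewpoint developed by Puterman and Brumelle [10] and by Bokanowski, Maroso, and Zidani [2]. (The inverse-nonnegativity assumed in [2] need not hold here.) The disc is familiar, up to sign, as the generalized gradient of the Fischer–Burmeister function at the origin. The diagonally weighted form of the Newton matrices is also standard; see Facchinei and Soares [6]. Our nonsingularity step is the classical sign argument of linear complementarity theory [3], and the rates we obtain are the ones that [8, 9] lead one to expect. The contribution is the proof, in which one disc supplies both regularity and the rate for both operators.

### 1.3 Notation

The subscript $j$ denotes a vector component, and $\|\cdot\|$ denotes the Euclidean norm or the matrix norm it induces. The set $\partial_B\Phi(\lambda)$ consists of all limits of Jacobians $\nabla\Phi(\mu)$ as $\mu\to\lambda$ through points at which $\Phi$ is differentiable. A zero $\lambda^*$ of $\Phi$ is *BD-regular* when $\partial_B\Phi(\lambda^*)$ contains no singular matrix. Matrices with no rows or no columns are allowed, with the usual conventions.

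### 1.4 Organization

Section 2 contains the whole proof, and Sect. 3 offers closing remarks. The Appendix, on which the proof does not depend, checks that our assumptions and our definition of $x(\lambda)$ agree with those of [4].

## 2 Regularity and local convergence

Let $x^*$ be a KKT point of (1.1) with multipliers $(\lambda^*,\xi^*)$. With $s^*:=b-Ax^*$, this means that

$$Qx^*+q+A^T\lambda^*+B^T\xi^*=0,\qquad 0\le\lambda^*\perp s^*\ge0,\qquad 0\le\xi^*\perp c-Bx^*\ge0. \tag{2.1}$$

Let $\hat A$ and $\hat B$ consist of the rows of $A$ and $B$ that are active at $x^*$. Throughout this section we assume the following.

- **(A1)** The components of $\xi^*$ corresponding to the rows of $\hat B$ are positive.
- **(A2)** The rows of $\hat A$ and $\hat B$, taken together, are linearly independent.
- **(A3)** $Q$ is positive definite on $\ker\hat B$.

By (A3), we may choose a matrix $Z$ whose columns form a basis of $\ker\hat B$ and satisfy $Z^TQZ=I$. Note that $\ker Z^T=\operatorname{range}\hat B^T$, and define

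$$M:=AZZ^TA^T.$$

Our first lemma identifies the subproblem solution.

**Lemma 2.1** *There are open balls $X$ about $x^*$ and $\Lambda$ about $\lambda^*$ such that, for each $\lambda\in\Lambda$, problem (1.2) has exactly one KKT point in $X$, namely $x(\lambda)=x^*-ZZ^TA^T(\lambda-\lambda^*)$. Consequently,*

$$F(\lambda)=s^*+M(\lambda-\lambda^*)\quad\text{for all }\lambda\in\Lambda. \tag{2.2}$$

*Proof* Let $g:=Qx+q+A^T\lambda$ and $\eta:=-(\hat B\hat B^T)^{-1}\hat Bg$, where the inverse exists by (A2). At $(x^*,\lambda^*)$, we have $Z^Tg=0$ and $\eta>0$ by (2.1) and (A1). Hence, for $(x,\lambda)$ near $(x^*,\lambda^*)$, we still have $\eta>0$, and the constraints of (1.2) outside $\hat B$ still hold strictly. The only possible multiplier for the rows of $\hat B$ is then $\eta$. Thus $x$ is a KKT point if and only if $\hat B(x-x^*)=0$ and $g\in\operatorname{range}\hat B^T$. Equivalently, for some $y$,

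$$x=x^*+Zy\quad\text{and}\quad 0=Z^Tg=y+Z^TA^T(\lambda-\lambda^*).$$

This is the stated formula, and $x(\lambda)\in X$ once $\Lambda$ is small enough. □

By (2.1) and (2.2), both operators vanish at $\lambda^*$. On $\Lambda$ they are Lipschitz, and they are smooth off finitely many hyperplanes, so their B-subdifferentials are nonempty.

We now put the operators in a common form. Consider the disc

$$D:=\{(p,r):(p-1)^2+(r-1)^2\le1\}.$$

By the Cauchy–Schwarz inequality, the minimum of $pu+rv$ over $(p,r)\in D$ is $u+v-\sqrt{u^2+v^2}$. Changing the sign of an operator affects neither BD-regularity nor the iterates (1.3). We may therefore work with

$$\Phi_j(\lambda)=\min_{(p,r)\in W}\ \{p\lambda_j+rF_j(\lambda)\}, \tag{2.3}$$

where $W=\{(1,0),(0,1)\}$ gives $\Phi^{\min}$ and $W=D$ gives $-\Phi^{\rm FB}$. In both cases, $W$ is a compact subset of $D$ containing $(1,0)$ and $(0,1)$.

Call a pair of matrices $P=\operatorname{diag}(p_j)$ and $R=\operatorname{diag}(r_j)$ *optimal at $\lambda$* if each $(p_j,r_j)$ attains the minimum in (2.3). Equivalently, each $(p_j,r_j)$ lies in $W$ and

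$$\Phi(\lambda)=P\lambda+RF(\lambda). \tag{2.4}$$

**Lemma 2.2** *If $\lambda\in\Lambda$ and $H\in\partial_B\Phi(\lambda)$, then $H=P+RM$ for some pair $(P,R)$ that is optimal at $\lambda$.*

*Proof* Suppose that $\Phi$ is differentiable at $\mu\in\Lambda$ and that $(P,R)$ is optimal at $\mu$. Each component of $\nu\mapsto P\nu+RF(\nu)-\Phi(\nu)$ is nonnegative and vanishes at $\mu$, so its gradient vanishes there. Hence $\nabla\Phi(\mu)=P+RM$. Now let $\mu\to\lambda$ along a sequence that defines $H$. Since $W$ is compact, a subsequence of the pairs converges, and (2.4) passes to the limit. □

We can now prove the main result, which contains [4, Thm. 2.2].

**Theorem 2.1** *Suppose that (2.1) and (A1)–(A3) hold, let $F$ be defined by the subproblem solution of Lemma 2.1, and let $\Phi$ be $\Phi^{\min}$ or $\Phi^{\rm FB}$. Then:*

*(i) $\lambda^*$ is a BD-regular zero of $\Phi$.*

*(ii) For every $\lambda^0$ close enough to $\lambda^*$ and every choice of $H^k\in\partial_B\Phi(\lambda^k)$, the iterates (1.3) are well defined and converge to $\lambda^*$ Q-quadratically, hence Q-superlinearly.*

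*Proof* We use the form (2.3). If $s^*_j>0$, then $\lambda^*_j=0$. Hence there is a closed ball $U\subset\Lambda$ about $\lambda^*$ on which

$$\lambda_j<F_j(\lambda)\quad\text{whenever } s_j^*>0. \tag{2.5}$$

Let $\lambda\in U$, let $(P,R)$ be optimal at $\lambda$, and put $H:=P+RM$. By Lemma 2.2, this covers every element of $\partial_B\Phi(\lambda)$.

(i) Suppose that $Hd=0$, that is, $p_jd_j+r_j(Md)_j=0$ for all $j$. The weights $p_j$ and $r_j$ are nonnegative and not both zero, so $d_j(Md)_j\le0$. Summing over $j$ gives

$$\|Z^TA^Td\|^2=d^TMd\le0.$$

Thus $A^Td\in\operatorname{range}\hat B^T$ and $Md=0$, and hence $Pd=0$.

If $s_j^*>0$, then $p_j>0$. Indeed, the only point of $D$ with $p=0$ is $(0,1)$, and by (2.5) it gives a larger value in (2.3) than $(1,0)$ does. Therefore $d$ is supported on the rows of $\hat A$. Since $A^Td\in\operatorname{range}\hat B^T$, (A2) gives $d=0$. So $H$ is nonsingular, and the case $\lambda=\lambda^*$ proves (i).

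(ii) The triples $(\lambda,P,R)$ under consideration form a compact set, so $\|H^{-1}\|\le\kappa$ for a single constant $\kappa$. By (2.2) and (2.4), we have $\Phi(\lambda)=H(\lambda-\lambda^*)+P\lambda^*+Rs^*$. The Newton iterate $\lambda^+:=\lambda-H^{-1}\Phi(\lambda)$ therefore satisfies

$$\lambda^+-\lambda^*=-H^{-1}(P\lambda^*+Rs^*). \tag{2.6}$$

Let $\delta_j:=\|(\lambda_j-\lambda_j^*,\,F_j(\lambda)-s_j^*)\|$, and suppose that $\lambda_j^*>0$, so that $s_j^*=0$. Comparison with $(0,1)$ in (2.3) gives $p_j\lambda_j\le(1-r_j)F_j(\lambda)$. The inequality defining $D$ can be written as $p_j^2+(1-r_j)^2\le2p_j$. Hence, by the Cauchy–Schwarz inequality,

$$p_j\lambda_j^*\ \le\ p_j(\lambda_j^*-\lambda_j)+(1-r_j)F_j(\lambda)\ \le\ \sqrt{2p_j}\;\delta_j.$$

Squaring yields $p_j\lambda_j^*\le2\delta_j^2/\lambda_j^*$. Symmetrically, comparison with $(1,0)$ yields $r_js_j^*\le2\delta_j^2/s_j^*$ when $s_j^*>0$. If $\lambda_j^*=s_j^*=0$, then the $j$th component of $P\lambda^*+Rs^*$ is zero.

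Let $\tau>0$ be a lower bound on the positive components of $\lambda^*+s^*$. In all three cases, the $j$th component of $P\lambda^*+Rs^*$ lies in $[0,2\delta_j^2/\tau]$. Thus (2.6) and (2.2) give

$$\|\lambda^+-\lambda^*\|\le\frac{2\kappa}{\tau}\sum_{j=1}^m\delta_j^2\le C\|\lambda-\lambda^*\|^2,\qquad C:=\frac{2\kappa(1+\|M\|^2)}{\tau}. \tag{2.7}$$

If $\lambda^0\in U$ and $C\|\lambda^0-\lambda^*\|\le\frac12$, then by induction the iterates remain in $U$ and the error is at least halved at each step. They therefore converge, at the rate (2.7). □

For the Minimum operator the proof gives more. In that case $W$ is finite, so the right-hand side of (2.6) takes only finitely many values. By (2.7), it must be zero for all $\lambda$ close enough to $\lambda^*$. A single step then reaches $\lambda^*$, which is the termination property of [9] in the present setting.

## 3 Conclusion

Under the assumptions of [4], we have proved BD-regularity and local Q-quadratic convergence for both operators using only linear algebra, elementary calculus, and compactness. The identity (2.6) also explains why the coupling constraints need not be strictly complementary. The indices with $\lambda_j^*=s_j^*=0$ are the only ones at which the operators can be nonsmooth at the solution, and they contribute nothing to the vector $P\lambda^*+Rs^*$ that drives the error.

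## Appendix: Assumptions and subproblem solutions

### Relationship to the assumptions of [4]

Conditions (A1) and (A2) are the first two hypotheses of [4, Lemma 2.2], namely $\beta_i=\emptyset$ for all $i$ and the linear independence constraint qualification. The third hypothesis is the strong second-order sufficient condition for each subproblem. Given (A1), it says that each diagonal block of $Q$ is positive definite on the kernel of the corresponding block of $\hat B$, which is (A3). Theorem 2.2 of [4] also assumes that $x^*$ is a second-order KKT point of (1.1). This is automatic, because under (A1) the critical cone lies in $\ker\hat B$.

### Interpretation of $x(\lambda)$

The point $x(\lambda)$ of Lemma 2.1 is a strict local minimizer of (1.2). To see this, let $\eta>0$ be its multiplier. A feasible displacement $u$ satisfies $\hat Bu\le0$ and changes the objective by

$$-\eta^T\hat Bu+\tfrac12u^TQu.$$

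The first term is nonnegative, so the change is positive if $u^TQu>0$. On the closed cone $\{u:\hat Bu\le0,\ u^TQu\le0\}$, the first term is positive for $u\ne0$ by (A3). By compactness it is at least $\varepsilon\|u\|$ there for some $\varepsilon>0$, so it dominates the second term for small $u\neq0$.

If $Q\succeq0$, it follows that $x(\lambda)$ is the unique global minimizer of (1.2). For general $Q$, the analysis in [4, Lemmas 2.3 and 7.1] defines $F$ through a continuous branch of local minimizers passing through $x^*$. By the uniqueness in Lemma 2.1, that branch coincides with ours near $\lambda^*$.

For indefinite $Q$, this local reading is necessary, both here and in [4]. Consider the scalar objective $x-\frac12x^2$, with subproblem constraints $0\le x\le3$ and coupling constraint $x\le1$. Conditions (2.1) and (A1)–(A3) hold at $x^*=0$ with $\lambda^*=0$. However, the global minimizer of (1.2) at $\lambda^*$ is $x=3$. With that choice $F(\lambda^*)=-2$, so $\lambda^*$ would not be a zero of either operator.
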